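# Coarsening Effective Stiffness: Nearly Tight Size Bounds for Elasticity Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating all but $k$ prescribed nodes of a finite element model leaves a dense effective stiffness matrix. We ask how many nonzeros a coarse model needs in order to reproduce this matrix within a factor $\kappa\ge2$, if it may use new elements and auxiliary unknowns. For graph Laplacians $O(k)$ nonzeros suffice, whatever the weights. We consider linear elasticity with material contrast $\rho\ge\kappa$, discretized by linear elements on a well-shaped mesh of a square ($D=2$) or a cube ($D=3$). We show that the worst-case answer is
$$k\cdot\min\{k,(\rho/\kappa)^{(D-1)/2}\},$$
up to factors polylogarithmic in $k$, in $\rho$, and in the ratio of the size of the domain to that of its smallest element. The planar lower bound holds for two isotropic materials on a uniform mesh. The three-dimensional one uses anisotropic materials on a graded mesh. Thus the sparsification of edges extends from graphs to finite elements, but the sparsification of vertices does not.

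## 1 Introduction

We study how far a finite element model can be reduced when nodes are removed as well as elements. Avron and Toledo [1] showed that sampling by effective stiffness reduces a model with $n$ unknowns to $O(n\log n)$ elements. A theorem of de Carli Silva, Harvey and Sato [8] improves this to $O(n)$. Neither bound depends on the material coefficients, and neither reduces $n$. One of the challenges left in [1] is the step that a multilevel solver would take next: eliminating nodes to obtain a small model on which the process can be repeated.

For Laplacians this step is well understood. A Schur complement of a Laplacian is a Laplacian, so it can be sparsified again, and fast solvers are built on this fact [12]. We show that elasticity behaves differently. For well-shaped meshes of a square or a cube with contrast $\rho$, a coarse model of quality $\kappa$ on $k$ prescribed nodes needs, in the worst case, about $\sqrt{\rho/\kappa}$ nonzeros per node in the plane and about $\rho/\kappa$ in space. The growth stops only when the model is as large as the dense matrix. Our upper and lower bounds agree up to logarithmic factors.

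The earlier work closest to our lower bounds concerns network synthesis. Camar-Eddine and Seppecher [6] and Guevara Vasquez, Milton and Onofrei [9] showed that every positive semidefinite matrix that annihilates rigid motions is the effective stiffness of a spring network. Combined with a counting argument, this already rules out small coarse models when geometry and stiffnesses are unrestricted. These theorems do not bound the contrast or the shape of the elements. Our main contribution is a pair of well-shaped constructions that store a dense matrix using nearly the least possible contrast. Kyng and Zhang [13] found a different obstacle, by reducing general linear systems to truss systems. That is a conditional barrier on running time, whereas our bounds concern size and are unconditional.

Our upper bound belongs to the theory of hierarchical matrices. Bebendorf and Hackbusch [3] showed that distant regions of a scalar elliptic problem interact through matrices of low numerical rank, with a rank bound that grows like $\rho^{D/2}$. Ma [15] improved the dependence on the accuracy and treated elasticity. Hauck, Ma and Peterseim [10] recently obtained rank $O((\sqrt\rho\log(1/\eta))^{D-1})$ at accuracy $\eta$ for scalar equations in the continuum. We prove the same estimate for discrete elasticity and combine it with element sparsification.

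## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the aspect ratio of the mesh, and in the lower bounds they are absolute.

### 2.2 Sparsification and sign patterns

**Theorem 2.1** [2]. *For every matrix $B$ with $N$ columns and every $\delta\in(0,1)$ there is a nonnegative diagonal matrix $W$ with $O(N/\delta^2)$ nonzeros such that $(1-\delta)\|Bx\|\le\|WBx\|\le(1+\delta)\|Bx\|$ for all $x$.*

**Theorem 2.2** [16, 18]. *A list of $s$ real polynomials of degree at most $g\ge1$ in $M\ge 1$ variables attains at most $(Cgs)^M$ sign vectors in $\{-,0,+\}^s$.*

### 2.3 Two inequalities

The strain of a displacement field $u$ is $\varepsilon(u)=(\nabla u+\nabla u^T)/2$. It vanishes exactly on infinitesimal rigid motions. Let $Q$ be a cube of side $h$. If $u$ and $\nabla u-\nabla u^T$ have mean zero on $Q$, the inequalities of Korn and Poincaré give
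$$\int_Q|\nabla u|^2+h^{-2}|u|^2\le C\int_Q|\varepsilon(u)|^2. \tag{2.1}$$
Both means can be made zero by subtracting a rigid motion.

Now let $Q$ be a square of side $1/4$ with a uniform triangulation of width $h\le1/8$. The discrete Sobolev inequality states that every continuous piecewise linear $u$ satisfies
$$\max_Q|u|^2\le C\log(1/h)\int_Q|\nabla u|^2+|u|^2. \tag{2.2}$$
Both inequalities can be found in [5].

## 3 Finite Element Matrices of Bounded Contrast

A *mesh* is a conforming simplicial triangulation of a cube $\Omega\subset\mathbb R^D$, where $D\in\{2,3\}$. The ratio of diameter to inradius of its elements is bounded by a constant, but their sizes may vary. The *spread* of the mesh is
$$\Delta=2+\frac{\operatorname{side}(\Omega)}{\min_e\operatorname{diam}e}.$$
We identify a continuous piecewise linear displacement $u$ with its vector of nodal values. The reference matrix $K_e^0$ of an element $e$ is defined by $u^TK_e^0u=\int_e|\varepsilon(u)|^2$. It describes an isotropic material.

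**Definition 3.1.** A *model of contrast $\rho$* is a matrix $K=\sum_eK_e$ with $K_e^0\preceq K_e\preceq\rho K_e^0$ for all $e$. It is *two-phase* if each $K_e$ equals $K_e^0$ or $\rho K_e^0$.

Strain is constant on each element. Hence a model of contrast $\rho$ assigns to each element an elasticity tensor with eigenvalues in $[1,\rho]$. Its null space consists of the rigid motions.

## 4 Effective Stiffness of a Set of Nodes

Suppose that a structure can be loaded and observed only at certain nodes, which we call *terminals*. Two structures that respond similarly at the terminals are interchangeable, however different their interiors are.

**Definition 4.1.** Let $K$ be a positive semidefinite matrix, some of whose unknowns belong to terminals. Its *effective stiffness* is the Schur complement $S$ given by
$$x^TSx=\min\{u^TKu:\ u\text{ equals }x\text{ at the terminals}\}.$$
A *coarse model of quality $\kappa$* is a positive semidefinite matrix $\hat K$, on the terminal unknowns and any number of auxiliary unknowns, whose effective stiffness $\hat S$ satisfies $\hat S\preceq S\preceq\kappa\hat S$. Its *size* is its number of nonzeros.

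When the terminals are the nodes of one element, $S$ is the effective stiffness of [1]. A coarse model need not come from a mesh. An assembly of $M$ elements of bounded size has $O(M)$ nonzeros, so lower bounds on size also bound the number of such elements.

For a model with $k\ge2$ terminals, the smallest size is between $k$ and $(Dk)^2$. For the upper bound take $\hat K=S$. For the lower bound, note that moving one terminal toward another, with the rest fixed, is not a rigid motion. Every terminal therefore has a nonzero diagonal block in $S$, and hence in $\hat S$ and $\hat K$.

If $K$ is a graph Laplacian then so is $S$, and Theorem 2.1 gives quality 2 with size $O(k)$. Scalar diffusion with arbitrary isotropic conductivities has coarse models of constant quality and size $O(k)$, because each element matrix is within a constant factor of a Laplacian [4].

## 5 The Size of Coarse Models

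The main theorem determines the corresponding size for elasticity.

**Theorem 5.1.** *Let $D\in\{2,3\}$, $k\ge2$ and $2\le\kappa\le\rho$, and put*
$$\Phi=k\cdot\min\{k,(\rho/\kappa)^{(D-1)/2}\}.$$

*(a) There is a model of contrast $\rho$, with at most $k$ terminals and spread $O(k\rho)$, all of whose coarse models of quality $\kappa$ have size at least $c\,\Phi/\log^D(k\rho)$. For $D=2$ the model is two-phase and its mesh is uniform.*

*(b) Every model of contrast $\rho$ and spread $\Delta$ with at most $k$ terminals has a coarse model of quality $\kappa$ and size at most $C\,\Phi\log^D(\rho\Delta)$.*

We prove (a) in Sections 6 and 7, and (b) in Section 8. Both lower bounds use a structure that deforms easily when its terminals satisfy a linear relation $z=Ay$, and resists otherwise. Its effective stiffness then determines $A$. The next two lemmas turn this into a bound on size.

**Lemma 5.2.** *For $b\ge4$ there is a set $\mathcal A_b$ of at least $e^{b^2/16}$ matrices of order $b$ with entries $\pm b^{-1/2}$ such that $\|A\|\le C$ for all $A\in\mathcal A_b$, and $\|A-A'\|\ge1$ for distinct $A,A'\in\mathcal A_b$.*

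*Proof.* At least half of all matrices with these entries have norm at most $C$ [17, Theorem 4.4.5]. By Hoeffding's inequality, at most a fraction $e^{-b^2/8}$ of all such matrices differ from a given one in fewer than $b^2/4$ entries. A greedy choice gives $\frac12e^{b^2/8}\ge e^{b^2/16}$ matrices of norm at most $C$ that pairwise differ in at least $b^2/4$ entries. Then $\|A-A'\|^2\ge\|A-A'\|_F^2/b\ge1$. ∎

**Lemma 5.3.** *For each tuple $\mathbf A=(A_1,\dots,A_t)\in\mathcal A_b^t$ let $K_{\mathbf A}$ be a positive semidefinite matrix, all with the same $N$ terminal unknowns. Let $\alpha\ge1$, $\beta>0$ and $P\ge\max\{2,N,\max_{\mathbf A}\|K_{\mathbf A}\|\}$. Write $x$ for the terminal part of $u$. Suppose that there are linear maps $y_i,z_i:\mathbb R^N\to\mathbb R^b$, independent of $\mathbf A$, such that the following hold for all $\mathbf A$ and $i\in[t]$.*

1. *Every $u$ satisfies $\|z_i(x)-A_iy_i(x)\|^2\le\beta\,u^TK_{\mathbf A}u$.*
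2. *For every unit vector $y$ there is a $u$ with $y_i(x)=y$, $z_i(x)=A_iy$, $\|x\|^2\le P$ and $u^TK_{\mathbf A}u\le\alpha$.*

*If $2\kappa\alpha\beta\le1$, then for some $\mathbf A$ every coarse model of $K_{\mathbf A}$ of quality $\kappa$ has size at least $c\,tb^2/\log P$.*

*Proof.* Suppose that every $K_{\mathbf A}$ has a coarse model of size at most $M$, with effective stiffness $\hat S_{\mathbf A}$. We may assume that $M\le N^2\le P^2$.

We first show that these matrices are well separated. If $A_i\ne A_i'$, choose a unit $y$ with $\|(A_i-A_i')y\|\ge1$, and let $x$ be given by property 2 for $\mathbf A$. Then
$$x^T\hat S_{\mathbf A}x\le\alpha,\qquad x^T\hat S_{\mathbf A'}x\ge\frac1{\kappa\beta}\ge2\alpha .$$
Since $\|x\|_1^2\le P^2$, the two matrices differ by at least $P^{-2}$ in some entry. All entries lie in $[-P,P]$. Record the signs of $(\hat S_{\mathbf A})_{pq}-\theta$ for all $p,q$ and all multiples $\theta$ of $1/(2P^2)$ in $[-P,P]$. These $P^{O(1)}$ signs determine $\mathbf A$.

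We now count the possible sign vectors. Write a coarse model as $\hat K=\hat F^T\hat F$. An auxiliary column of $\hat F$ that depends linearly on the other auxiliary columns can be deleted without changing $\hat S$. We may therefore assume that the block of $\hat K$ on the set $U$ of auxiliary unknowns is positive definite. Then $|U|\le M$, and there are $P^{O(M)}$ possible sparsity patterns. For a fixed pattern, $\hat S_{pq}-\theta$ has the sign of
$$\det\begin{pmatrix}\hat K_{UU}&\hat K_{Uq}\\ \hat K_{pU}&\hat K_{pq}-\theta\end{pmatrix},$$
which is a polynomial of degree at most $M+1$ in at most $M$ variables. By Theorem 2.2 there are $P^{O(M)}$ sign vectors in all. Hence $e^{tb^2/16}\le P^{O(M)}$. ∎

## 6 A Lower Bound in the Plane

The planar example starts from a square grid of bars whose rows are slightly wrinkled. When the columns slide vertically, the distance between the ends of each row changes by a linear combination of their displacements. The coefficients are the heights of the wrinkles.

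Let $b\ge256$ be a power of 4 and let $A\in\mathcal A_b$. The *wrinkled grid* of $A$ has joints
$$p_{ij}=(j,\ i+\eta_{ij}),\qquad 0\le i\le b,\quad 0\le j\le2b,$$
where $\eta_{i,2q-1}=A_{iq}$ for $i,q\in[b]$ and all other $\eta_{ij}$ are zero. For $i\ge1$, bars join $p_{ij}$ to $p_{i-1,j}$ and, if $j\ge1$, to $p_{i,j-1}$. The terminals are the $4b+1$ joints with $i=0$, $j=0$ or $j=2b$. Their positions do not depend on $A$.

Let $w(p_{ij})=(f_{ij},g_{ij})$ be a displacement of the joints. The *elongation* of a bar $pp'$ is $(p'-p)\cdot(w(p')-w(p))$. Let $\mathcal E(w)$ be the sum of the squared elongations. Write $g_i=(g_{ij})_j$ and $(Lg)_q=2g_{2q-1}-g_{2q-2}-g_{2q}$. Define $y,z\in\mathbb R^b$ by
$$y=Lg_0,\qquad z=(f_{i,0}-f_{i,2b})_{i\in[b]}.$$
Both depend only on the terminals.

**Lemma 6.1.** *Every $w$ satisfies $\|z-Ay\|^2\le Cb\,\mathcal E(w)$. Every unit vector $y$ is attained by a $w$ with $\mathcal E(w)=0$ and $\sum_p|w(p)|^2\le Cb$.*

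*Proof.* The vertical elongations are $V_{ij}=g_{ij}-g_{i-1,j}$. The horizontal ones are
$$H_{ij}=f_{ij}-f_{i,j-1}+(\eta_{ij}-\eta_{i,j-1})(g_{ij}-g_{i,j-1}).$$
Summing along row $i$ gives $\sum_jH_{ij}=(ALg_i-z)_i$. Write $V_l=(V_{lj})_j$. Since $g_i=g_0+V_1+\dots+V_i$,
$$(Ay-z)_i=\sum_jH_{ij}-\sum_{l\le i}(ALV_l)_i .$$
Therefore $\|Ay-z\|\le\sqrt{2b}\,\|H\|_F+\|AL\|\sum_l\|V_l\|\le C\sqrt{b\,\mathcal E(w)}$.

Given $y$, set $g_{i,2q-1}=y_q/2$ and $g_{i,2q}=0$ in every row, and set $f_{0j}=0$. For $i\ge1$ set
$$f_{i,2q}=-\sum_{q'\le q}A_{iq'}y_{q'},\qquad f_{i,2q-1}=\tfrac12(f_{i,2q-2}+f_{i,2q}).$$
All elongations vanish. Each row of $g$ has norm $1/2$, and each column of $f$ has norm at most $\|A\|$. ∎

We next build the grid out of two isotropic materials. A joint becomes a stiff disk, and a bar becomes a bundle of thin parallel stiff fibers. As in the familiar parallel-leaf flexure, the bundle resists stretching but lets its ends slide sideways.

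**Lemma 6.2.** *Let $\rho\ge b^2$. Place integer translates of wrinkled grids in a square with integer corners, at distance at least 2 from each other and from the boundary. Let $\mathcal E$ be the sum over all the grids. There is a two-phase model $K$ of contrast $\rho$ on the uniform mesh of width $h=2^{-\lceil\log_2\rho\rceil}$ with the following properties.*

1. *Every $u$ satisfies $\mathcal E(u)\le C\rho^{-1}\log\rho\cdot u^TKu$.*
2. *Every $w$ with $\mathcal E(w)=0$ extends to a $u$ with $u^TKu\le C\sum_p|w(p)|^2$.*

*Proof.* The joints are mesh nodes, since $b^{-1/2}$ is a multiple of $h$. For a bar $pp'$ of length $\ell$ and unit direction $\tau$, let $(a,s)$ denote the point $p+a\tau+s\tau^\perp$. Since $|\eta_{ij}|\le1/16$, we have $7/8\le\ell\le9/8$. Put $\delta=\rho^{-1/2}$ and
$$\Sigma=\{s:\ |s|<1/20,\ \operatorname{dist}(s,\delta\mathbb Z)<\delta/4\}.$$
The *fibers* of the bar are the points with $0<a<\ell$ and $s\in\Sigma$. Let $\Omega_1$ be the union of all fibers and of the open disks of radius $1/4$ about the joints. Set $K_e=\rho K_e^0$ if $e$ meets $\Omega_1$, and $K_e=K_e^0$ otherwise.

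*Property 1.* Fix a bar, and let $U$ be the union of its fibers and its two disks. The set $Z=\{a\tau+s\tau^\perp:|a|<1/20,\ s\in\Sigma\}$ is symmetric about the origin and has area at least $c$. Let $\bar u_p$ be the mean of $u$ on $p+Z$. For $\zeta\in Z$, the segment from $p+\zeta$ to $p'+\zeta$ lies in $U$. Integrating $\tau^T\varepsilon(u)\tau$ along these segments and averaging gives
$$|\tau\cdot(\bar u_{p'}-\bar u_p)|^2\le C\int_U|\varepsilon(u)|^2 .$$
By the symmetry of $Z$, subtracting a rigid motion from $u$ does not change $u(p)-\bar u_p$. The axis-parallel square of side $1/4$ centered at $p$ contains $p+Z$ and lies in the disk. Applying (2.1) and (2.2) on it gives
$$|u(p)-\bar u_p|^2\le C\log\rho\int_U|\varepsilon(u)|^2 .$$
The same holds at $p'$. The sets $U$ lie in the stiff phase and have bounded overlap, so summing over the bars proves property 1.

*Property 2.* We construct a smooth field and then interpolate it. Fix smooth functions $\theta$ and $\varphi_0$, where $\theta(a)=0$ for $a\le1/4$, $\theta(a)=1$ for $a\ge1/2$, and $\varphi_0$ is 1-periodic with $\varphi_0(s)=s$ for $|s|\le1/4$. Put $\varphi(s)=\delta\varphi_0(s/\delta)$. On each bar $w(p')-w(p)=\omega\tau^\perp$ for some $\omega$. Define
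$$v_{pp'}(a,s)=w(p)+\omega\big(\theta(a)\tau^\perp-\varphi(s)\theta'(a)\tau\big).$$
In the coordinates $(a,s)$ its strain is
$$\varepsilon_{aa}=-\omega\varphi\theta'',\qquad 2\varepsilon_{as}=\omega\theta'(1-\varphi'),\qquad\varepsilon_{ss}=0 .$$
On the fibers $\varphi'=1$, so the strain there is $O(\delta|\omega|)$. The field equals $w(p)$ on the disk of $p$, and $w(p')$ on the disk of $p'$.

To join these fields, consider the rectangles $1/5\le a\le\ell-1/5$, $|s|\le1/10$. Bars with a common joint meet at more than $80^\circ$, and other bars are at least $7/8$ apart. Hence the rectangles are disjoint, and each meets only the disks of its own bar. Let $\chi_{pp'}$ be a smooth cutoff supported in the rectangle and equal to 1 where $0.22\le a\le\ell-0.22$ and $|s|\le1/20$. The latter region contains all fiber points outside the disks. Let $v_0=\sum_p\psi(|\cdot-p|)\,w(p)$, where $\psi$ is smooth, equals 1 on $[0,1/4]$, and vanishes beyond $1/3$. Put
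$$v=v_0+\sum_{pp'}\chi_{pp'}(v_{pp'}-v_0).$$
Then $v=w(p)$ on the disk of $p$, and $v=v_{pp'}$ on the fibers of $pp'$.

At each point let $m$ be the sum of $|w(p)|$ over the joints within distance 2. We have $|\nabla v|\le Cm$ and $|\nabla^2v|\le Cm/\delta$ everywhere, and $|\varepsilon(v)|\le Cm\delta$ on $\Omega_1$. The nodal interpolant $u$ of $v$ satisfies $|\nabla u-\nabla v|\le Cmh/\delta\le Cm\delta$. Its strain is therefore $O(m\delta)$ on stiff triangles and $O(m)$ on the others. Hence
$$u^TKu\le C(1+\rho\delta^2)\int m^2\le C\sum_p|w(p)|^2 .\qquad∎$$

*Proof of Theorem 5.1(a) for $D=2$.* For a small constant $c_1$, let
$$b_*=\min\Big\{k/5,\ c_1\sqrt{\rho/(\kappa\log\rho)}\Big\}.$$
If $b_*<256$, the claim follows from the bound of Section 4, applied to a homogeneous model with $k$ terminals. Otherwise let $b$ be the largest power of 4 not exceeding $b_*$, and let $t=\lfloor k/(5b)\rfloor$.

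Place the grids of $A_1,\dots,A_t$ at fixed positions in a square of side $O(k)$, and let $K_{\mathbf A}$ be the model of Lemma 6.2. Its spread is $O(k\rho)$. Lemmas 6.1 and 6.2 give the hypotheses of Lemma 5.3 with
$$\alpha=Cb,\qquad\beta=Cb\rho^{-1}\log\rho,\qquad P=Ck\rho .$$
For property 2 we take $w=0$ on all grids except the $i$th. If $c_1$ is small enough, then $2\kappa\alpha\beta\le1$. The resulting bound is $c\,kb/\log(k\rho)\ge c\,\Phi/\log^{3/2}(k\rho)$. ∎

The same construction gives two simple structures whose effective stiffness is essentially incompressible.

**Corollary 6.3.** *Let $b\ge256$ be a power of 4 and let $\kappa\ge2$. Each of the following classes contains a structure with $4b+1$ terminals, all of whose coarse models of quality $\kappa$ have size at least $c\,b^2/\log(\kappa b)$.*

1. *Well-shaped triangulated planar trusses with $O(b^2)$ joints, terminals on the boundary, and bar stiffnesses between 1 and $C\kappa b^2$.*
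2. *Perforated plates made of a single isotropic material, meshed by $(\kappa b)^{O(1)}$ congruent triangles that are connected through shared edges.*

*Proof.* For the truss, give the bars of a wrinkled grid stiffness $\rho=C\kappa b^2$. Add bars of unit stiffness along the bottom row and along one diagonal of each cell. By Lemma 6.1, Lemma 5.3 applies with $t=1$, $\alpha=O(b)$ and $\beta=O(b/\rho)$.

For the plate, apply Lemma 6.2 to one grid with $\rho=C(\kappa b)^3$, and delete the soft triangles. The proof of property 1 used only stiff triangles, and deletion preserves property 2. So Lemma 5.3 applies as before. The remaining triangles are connected through edges because $\Omega_1$ is open and connected. ∎

The truss is a coarse model of itself, of size $O(b^2)$. Eliminating its whole interior thus saves at most a logarithmic factor. A resistor network with the same graph and weights reduces to size $O(b)$.

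## 7 A Lower Bound in Three Dimensions

In the plane, storing a matrix of order $b$ took contrast about $\kappa b^2$. We now show that in space about $\kappa b$ suffices. The construction is a recursive circuit for multiplying by $A$, whose parts shrink at each level of the recursion.

A *wiring* of a tetrahedral mesh is a set of interior faces, called *wires*, each directed from one of its two tetrahedra to the other. We require that there be no directed cycle and that each tetrahedron have at most three wires. A wire is an *input* if no wire enters its tail. Given values $\xi_f$ on the wires, each non-input wire has a *residual*
$$R_f(\xi)=\xi_f-\sum_{f'}c_{ff'}\xi_{f'},$$
where $f'$ ranges over the wires entering the tail of $f$, and the coefficients satisfy $|c_{ff'}|\le1$.

**Lemma 7.1.** *Given a wiring and $\rho\ge2$, there is a model $K$ of contrast $\rho$ on a refinement of the mesh, and there are linear functionals $\xi_f(u)$, each depending on two nodes, with the following properties.*

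1. *Every $u$ satisfies $\sum_fR_f(\xi(u))^2\le C\rho^{-1}u^TKu$.*
2. *Every $\xi$ with zero residuals equals $\xi(u)$ for some $u$ with $u^TKu\le C\|\xi\|^2$ and $\|u\|^2\le C\|\xi\|^2/\min_f\operatorname{diam}f$.*

*The refinement and the functionals do not depend on the coefficients. The refinement changes the aspect ratio and the spread by constant factors.*

*Proof.* Split each wire $f$ into three triangles at its barycenter $m_f$. Then cone the boundary of each tetrahedron $T$ from its barycenter $m_T$. For an edge $pp'$ write
$$\operatorname{el}_{pp'}(u)=\frac{(p'-p)\cdot(u(p')-u(p))}{|p'-p|}.$$
Choose a vertex $a_f$ of each wire and put $\xi_f(u)=(\operatorname{diam}f)^{1/2}\operatorname{el}_{m_fa_f}(u)$.

Each $T$ has a face $g$ that is not a wire. The wires of $T$ meet $g$ in different edges, so we can choose distinct vertices $a_{T,f}\in f\cap g$ for them. Put $\xi_{T,f}(u)=(\operatorname{diam}f)^{1/2}\operatorname{el}_{m_Ta_{T,f}}(u)$. We penalize two kinds of functionals:

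- The differences $\xi_{T,f}-\xi_f$. Each involves only one small tetrahedron, spanned by $m_T$, $m_f$ and an edge of $f$ that contains $a_f$ and $a_{T,f}$.
- The residuals $R_f$ evaluated on the values $\xi_{T,\cdot}$, where $T$ is the tail of $f$. Each involves only the small tetrahedron spanned by $m_T$ and $g$.

Each small tetrahedron $e$ receives $O(1)$ functionals $\lambda$. Along its edges $|\operatorname{el}(u)|\le\operatorname{diam}(e)\,|\varepsilon(u)|$, so $\lambda(u)^2\le Cu^TK_e^0u$. For a small constant $c$, the formula
$$u^TK_eu=u^TK_e^0u+c(\rho-1)\sum_\lambda\lambda(u)^2$$
therefore defines a model of contrast $\rho$. Each $R_f(\xi(u))$ is a combination, with bounded coefficients, of at most four penalized functionals of the tail of $f$. This proves property 1.

For property 2, keep the original vertices fixed. Move $m_f$ along $m_fa_f$ so that $\xi_f(u)=\xi_f$. Move $m_T$ so that $\xi_{T,f}(u)=\xi_f$ for all wires of $T$. This is possible because the directions from $m_T$ to the three vertices of $g$ are uniformly linearly independent. All penalized functionals then vanish. The squared displacements in $T$ are at most $C\sum_{f\subset T}\xi_f^2/\operatorname{diam}T$, so the energy in $T$ is at most $C\sum_{f\subset T}\xi_f^2$. ∎

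**Lemma 7.2.** *Let $b=4^J\ge4$ and $t\ge1$. There is a mesh of a cube of side $O(\sqrt t)$, with element diameters between $c/b$ and 1, that carries $t$ disjoint wirings. Each has $b$ inputs and $b$ designated output wires, whose values we denote by $y$ and $z$. For each of the wirings and each $A\in\mathcal A_b$, the coefficients can be chosen so that:*

1. *Every $\xi$ satisfies $\|z-Ay\|^2\le C\sqrt b\,\log b\,\sum_fR_f(\xi)^2$.*
2. *If all residuals vanish, then $\|\xi\|^2\le C\sqrt b\,\log b\,\|y\|^2$.*

*Proof.* *The circuit.* For $0\le j\le J$ divide $[b]$ into $4^j$ equal intervals. Every pair $(I,I')$ of these intervals is a *box* of level $j$. It has an input port for each $q\in I'$ and an output port for each $p\in I$.

A box of level $j<J$ has 16 children, obtained by dividing $I$ and $I'$ into four. Each input port sends its value, multiplied by $2^{-1/2}$, to the four corresponding ports of the children. Each output port receives $2^{-1/2}$ times the sum of the four corresponding ports of the children. The box $(\{p\},\{q\})$ of level $J$ multiplies its input by $2^JA_{pq}=\pm1$. By induction, the ports of a box $(I,I')$ of level $j$ carry
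$$2^{-j/2}y_q\ \text{ at input }q,\qquad 2^{j/2}\sum_{q\in I'}A_{pq}y_q\ \text{ at output }p. \tag{7.1}$$

*The layout.* We route the circuit in the manner of Kolmogorov and Barzdin [11]. A box of level $j$ occupies a prism with a square base of side $4^{-j}$ and height $3\cdot4^{-j}$. Its children lie directly beneath it in a $4\times4$ array. Divide the prism into $L_j\times L_j\times3L_j$ cubical cells, where $L_j=16\cdot2^{J-j}$. The side of a cell halves from each level to the next.

Number the columns of cells by $(X,Y)$, starting from zero. Put the $2\cdot4^{J-j}$ ports of the box at the tops of distinct columns with $X\equiv Y\equiv4\pmod 8$. There are $4\cdot4^{J-j}$ such columns. The ports of the children then lie beneath distinct columns $(X',Y')$ with $X'\equiv Y'\equiv2\pmod4$.

Each port must be linked to four ports of the children. At most $L_j/2$ links share a value of $Y$, and at most $L_j/4$ share a value of $X'$. We can therefore color the links greedily, with colors in $[L_j]$, so that links of one color differ in both $Y$ and $X'$. A link of color $i$ is routed as follows.

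- It descends column $(X,Y)$ to depth $2i$.
- It steps to $(X,Y+1)$ and runs straight to $(X'+1,Y+1)$.
- It descends one cell and runs straight to $(X'+1,Y')$.
- It steps to $(X',Y')$ and descends to the bottom.

The horizontal runs have an odd coordinate, so they avoid all port columns. The coloring keeps them disjoint from each other. The four links of a port leave its column at different depths. Hence the ports are served by disjoint trees of $O(L_j)$ cells with degree at most three. In a box of level $J$, join the two ports by a path of $O(1)$ cells.

Place copies of this arrangement side by side in a square array of side $5\lceil\sqrt t\,\rceil$, and use $t$ of them. Add one layer of level-0 cells on top. Add level-$J$ cells at the bottom to complete a cube.

To triangulate, first subdivide each interface between levels as on its finer side. Then cone every square face from its center, and every cell from its center. Only finitely many shapes of tetrahedra arise, and each cell contains $O(1)$ tetrahedra. Choose one triangle in each square that a route crosses. Within a cell, connect the at most three chosen triangles by a minimal tree of face-adjacent tetrahedra. Each tetrahedron then has at most three wires.

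Direct the trees of input ports toward the children, where branchings copy values. Direct the trees of output ports away from the children, where branchings add values. Apply each factor $2^{-1/2}$ in the tetrahedron just above the child's port. Apply the sign in one tetrahedron of the level-$J$ path.

*The estimates.* By (7.1), the squares of the input ports of level $j$ sum to $4^j2^{-j}\|y\|^2=2^j\|y\|^2$. The squares of the output ports sum to
$$2^j\sum_{I'}\|A_{[b],I'}\,y_{I'}\|^2\le C2^j\|y\|^2 .$$
A tree of level $j$ has $O(2^{J-j})$ wires. The value on each is a bounded combination of the values at the at most five ports of the tree. Every level therefore contributes $O(2^J)\|y\|^2$ to $\|\xi\|^2$, which proves property 2.

For property 1, fix a unit vector $\lambda$. An arbitrary $\xi$ results from running the circuit while adding $R_f(\xi)$ on each wire $f$. Hence
$$\lambda^T(z-Ay)=\sum_f\mu_fR_f(\xi),$$
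where $\mu_f$ is the change in $\lambda^Tz$ caused by adding 1 on $f$. At the ports of a box $(I,I')$ of level $j$, these numbers are
$$2^{-j/2}\lambda_p\ \text{ at output }p,\qquad 2^{j/2}\sum_{p\in I}A_{pq}\lambda_p\ \text{ at input }q .$$
This is (7.1) for $A^T$ and $\lambda$. On the other wires, $\mu_f$ is again a bounded combination of its values at the ports of the tree. The preceding estimate gives $\|\mu\|^2\le C(J+1)2^J$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 5.1(a) for $D=3$.* For a small constant $c_1$, let
$$b_*=\min\{k/4,\ c_1\rho/(\kappa\log^2\rho)\}.$$
If $b_*<4$, the bound of Section 4 suffices. Otherwise let $b$ be the largest power of 4 not exceeding $b_*$, and let $t=\lfloor k/(4b)\rfloor$.

Apply Lemma 7.1 to the wirings of Lemma 7.2, with the coefficients for $A_1,\dots,A_t$. The terminals are the nodes $m_f$ and $a_f$ of the input and output wires. There are at most $4bt\le k$ of them, and the spread is $O(b\sqrt t)=O(k)$. The hypotheses of Lemma 5.3 hold with
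$$\alpha=C\sqrt b\,\log b,\qquad\beta=C\rho^{-1}\sqrt b\,\log b,\qquad P=(k\rho)^C .$$
If $c_1$ is small enough, then $2\kappa\alpha\beta\le1$. The resulting bound is $c\,kb/\log(k\rho)\ge c\,\Phi/\log^3(k\rho)$. ∎

## 8 A Matching Upper Bound

Scale $\Omega$ to the unit cube. For a half-open dyadic subcube $Q$, let $Q^+$ be the open concentric cube of three times the side. Let $E_Q(u)$ be the sum of $u^TK_eu$ over the elements with barycenter in $Q$.

The next lemma limits the number of ways in which distant loads can deform $Q$. Its rate is the one proved in [10] for scalar equations. The argument, which follows the growth of a determinant of energies, goes back to work on spaces of harmonic functions [7, 14].

**Lemma 8.1.** *Let $K$ have contrast $\rho$ and let $0<\eta\le1/2$. Let $\mathcal W$ be a linear space of displacements. Suppose that every nonzero $u\in\mathcal W$ satisfies $E_Q(u)>\eta^2u^TKu$, and that at each node $p\in Q^+$ either $u(p)=0$ or $(Ku)(p)=0$. Then*
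$$\dim\mathcal W\le C\big(\sqrt\rho\,\log(1/\eta)\big)^{D-1}.$$

*Proof.* Rescale so that $Q$ has side 1, and let $d(p)$ be the $\ell_\infty$ distance from $p$ to $Q$. Let $h\le1/16$ be a power of $1/2$, and put $I=\lfloor1/(10h)\rfloor$. For $0\le i\le I$, let $E_i$ be the energy of the elements whose barycenters satisfy $d\le10ih$. On $\mathcal W$ these forms are positive definite, and
$$E_0\le E_1\le\dots\le E_I\le\eta^{-2}E_0 .$$

Fix $i<I$ and define the shells
$$Z=\{p\in\Omega:\ 2h\le d(p)-10ih\le7h\},\qquad Z_0=\{p\in\Omega:\ 4h\le d(p)-10ih\le5h\}.$$
The shell $Z$ consists of $O(h^{1-D})$ cubes of side $h$. Call an element *large* if its diameter exceeds $h$, and *small* otherwise. A large element that meets $Z$ has volume at least $ch^D$ within distance $h$ of $Z$. So there are $O(h^{1-D})$ such elements.

Require that $u$ vanish on these elements, and that $u$ and $\nabla u-\nabla u^T$ have mean zero on each cube of $Z$. These conditions define a subspace of $\mathcal W$ of codimension at most $C_1h^{1-D}$. Every small element that meets $Z$ is counted in $E_{i+1}-E_i$. For $u$ in the subspace, (2.1) therefore gives
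$$\int_Z|\nabla u|^2+h^{-2}|u|^2\le C\,(E_{i+1}-E_i)(u). \tag{8.1}$$

Let $\zeta$ equal 1 where $d\le(10i+4)h$, equal 0 where $d\ge(10i+5)h$, and be linear in $d$ in between. Let $v$ be the nodal interpolant of $\zeta u$. Since $\zeta$ vanishes outside $Q^+$, we have $v^TKu=0$.

On an element that misses $Z_0$, either $v=u$ or $v=0$. On a large element that meets $Z_0$, both fields vanish. In particular, $v=u$ on every element counted in $E_i$. Summing over the small elements that meet $Z_0$, we obtain
$$E_i(u)\le-\sum_ev^TK_eu\le\Big(\sum_eu^TK_eu\Big)^{1/2}\Big(\rho\sum_e\int_e|\nabla v|^2\Big)^{1/2}.$$
These elements lie in $Z$. On each of them $\zeta$ varies by at most $\operatorname{diam}(e)/h$, so the bounded aspect ratio gives $\int_e|\nabla v|^2\le C\int_e|\nabla u|^2+h^{-2}|u|^2$. By (8.1),
$$E_i(u)\le C\sqrt\rho\,(E_{i+1}-E_i)(u).$$

Suppose that $N=\dim\mathcal W\ge2C_1h^{1-D}$. All generalized eigenvalues of $(E_{i+1},E_i)$ on $\mathcal W$ are at least 1. By the minimax principle, at least half of them are at least $1+c/\sqrt\rho$. Multiplying over $i$ gives
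$$(1+c/\sqrt\rho)^{NI/2}\le\frac{\det E_I}{\det E_0}\le\eta^{-2N}.$$
This fails when $1/h$ is a sufficiently large constant multiple of $\sqrt\rho\log(1/\eta)$. For such $h$ we conclude that $N<2C_1h^{1-D}$. ∎

*Proof of Theorem 5.1(b).* Put $\rho'=2\rho/\kappa$. Capping the generalized eigenvalues of each pair $(K_e,K_e^0)$ at $\rho'$ gives a model $K'$ of contrast $\rho'$ with $K'\preceq K\preceq(\kappa/2)K'$. We may therefore assume that $K$ has contrast $\rho'$ and aim for quality 2. Size $(Dk)^2$ is always possible, so it suffices to achieve size $O(kr\log\Delta)$, where
$$r=C\big(\sqrt{\rho'}\log(\rho\Delta)\big)^{D-1}.$$

*Factoring.* Write $K=F^TF$, with at most six rows of $F$ for each element. Let $Hx$ be the energy-minimizing extension of $x$ of least norm, and put $B=FH$. Then $S=B^TB$, $\|B\|\le C\sqrt\rho$, and $B$ has $m\le C\Delta^D$ rows.

Let $\Pi$ be the orthogonal projection whose kernel consists of the rigid motions of the terminals. Then $B=B\Pi$. Apply (2.1) on $\Omega$ to $Hx$ minus a rigid motion. Every element has volume at least $c\Delta^{-D}$, so
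$$\|Bx\|\ge\sigma\|\Pi x\|,\qquad\sigma=c\Delta^{-D/2}.$$

*Sparsifying.* Discard the rows of $B$ of norm below $\sigma/(100\sqrt m)$, and apply Theorem 2.1 to the rest with $\delta=1/100$. This gives a matrix $G=WB$ with $O(k)$ nonzero rows and
$$0.98\|Bx\|\le\|Gx\|\le1.01\|Bx\| .$$
No row of $G$ has norm above $1.01\|B\|$, and the short rows of $B$ were discarded. Hence $\|W\|\le(\rho\Delta)^C$.

*Compressing.* Locate each row at the barycenter of its element and each column at its terminal. For a dyadic cube $Q$ with parent $Q_*$, form the block with rows in $Q$ and columns in $Q_*^+\setminus Q^+$. Every barycenter is at distance at least $c/\Delta$ from every node. So the blocks of the first $O(\log\Delta)$ levels partition the matrix. At each level, a row lies in at most one block and a column lies in $O(1)$ blocks.

If $x$ is supported on the columns of the block of $Q$, then $u=Hx$ vanishes at the terminals in $Q^+$, and $Ku$ vanishes at all non-terminals. Consider the span of the right singular vectors of this block of $B$ with singular values above $\eta\|B\|$. Its image under the injective map $H$ satisfies the hypotheses of Lemma 8.1. Take $\eta=(\rho\Delta)^{-C'}$ with $C'$ large. Then each block of $G$ is within $\eta\|W\|\|B\|$ of a matrix of rank at most $r$.

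There are $\Delta^{O(1)}$ blocks, so these approximations form a matrix $\tilde G$ with $\|\tilde G-G\|\le\sigma/100$. Hence
$$0.97\|Bx\|\le\|\tilde G\Pi x\|\le1.02\|Bx\| .$$
The matrix $I-\Pi$ has rank at most 6. Using the factored blocks, we can compute $\tilde G\Pi x$ in $O(kr\log\Delta)$ steps of the form $w=a'w'+a''w''$.

*Assembling.* Introduce an auxiliary unknown $w$ for each step, together with an element of energy $\Lambda(w-a'w'-a''w'')^2$. Add an element of energy $w^2$ for each output $w$. Given $x$, the auxiliary unknowns correspond bijectively to the vector $R$ of residuals of the steps. The outputs equal $\tilde G\Pi x+\Gamma R$ for a fixed matrix $\Gamma$. Therefore
$$x^T\hat Sx=\min_R\ \Lambda\|R\|^2+\|\tilde G\Pi x+\Gamma R\|^2 .$$
This lies between $\|\tilde G\Pi x\|^2/(1+\|\Gamma\|^2/\Lambda)$ and $\|\tilde G\Pi x\|^2$. For large $\Lambda$, a scalar multiple of the assembled matrix has quality 2. Each element involves at most three unknowns, so the size is $O(kr\log\Delta)$. ∎

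**Comparison to effective stiffness sampling [1].** The sparsifying step above shows that the theory of [1, 2, 8] survives elimination in one respect: $S$ is approximated by $O(k)$ terms of rank one, regardless of the contrast. However, after elimination these terms are dense. For Laplacians they can be exchanged for edges between terminals. Theorem 5.1(a) shows that elasticity admits no such exchange, even with auxiliary unknowns.

## 9 Discussion and Conclusions

For elasticity, the number of elements needed on all the nodes is independent of the contrast, while the number needed on a prescribed subset can grow polynomially with it. In the plane, when $\rho/\kappa\le k^2$, the worst-case product of the size and $\sqrt\kappa$ is $k\sqrt\rho$ up to logarithmic factors. Since $\sqrt\kappa$ governs the standard iteration bound for conjugate gradients, any saving in that bound is paid for in size. Three questions remain.

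- **Choosing the coarse unknowns.** Our terminals are prescribed. The lower bounds do not apply to methods that choose their own coarse unknowns, and they do not bound the time needed to solve $Ku=f$.
- **Isotropic materials in space.** The three-dimensional example is anisotropic and graded, and our claims about it concern the discrete model only. We do not know whether two isotropic materials attain the same exponent.
- **Constructing the coarse model.** Theorem 5.1(b) is an existence result. Its coarse model is algebraic and need not have bounded contrast. We give no fast algorithm for finding it, and we have not determined the exact logarithmic factors.
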